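# Offline Alignment of Language Models in Polynomial Time, and Why It Needs a Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct Reward Optimisation (DRO) aligns a language model from one logged response and reward per prompt, by fitting a policy and a value function with a squared loss. For autoregressive policies this loss is not convex, even when the logits are linear in the parameters. We show that the DRO optimality condition has an exact convex relaxation. Suppose that rewards are observed exactly, that the optimal policy and value are realised by a linear model with $d$ parameters, and that an unknown logging policy covers the optimal policy with coefficient $C$. We give a polynomial-time algorithm with error $\tilde O(Cd/n)$ from $n$ trajectories. This is minimax optimal up to a logarithm, and the response length and regularisation strength enter only through that logarithm. The value model is what makes the problem tractable. Without one, two responses per prompt suffice statistically. Under a standard pseudorandomness assumption, however, the best polynomial-time error with $k$ responses per prompt is $\big((\sqrt C-1)/(\sqrt C+1)\big)^k$, for fixed $C$ and up to polynomial factors.

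## 1 Introduction

Offline alignment methods replace reinforcement learning by a supervised loss whose global minimiser is the optimal KL-regularised policy. Pairwise methods such as DPO (Rafailov et al., 2023) and REBEL (Gao et al., 2024) compare two responses to one prompt, so that the unknown partition function cancels. Richemond et al. (2024) introduced DRO for logs with a single response per prompt. Nothing cancels there, so DRO learns the log-partition function as a value $V(x)$. It needs neither the logging probabilities nor fresh responses.

That work leaves two questions. First, it identifies the global optimum of its loss but does not say whether the optimum can be found. Second, its authors ask whether $V$ can be eliminated, and report that their policy-only variant performs worse. It is tempting to view $V$ as a nuisance caused by the lack of pairs.

The two questions turn out to be linked. The DRO residual is convex in the logits and the value, although its square is not. Because a policy sums to one, it is enough to enforce one side of the DRO equation while pushing $V$ down, and this is a convex problem. Cancelling $V$ leaves a difference of convex functions, and we show that the resulting difficulty affects every algorithm. Our contributions are as follows.

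- We introduce a convex loss, DRO⁺, and determine exactly when the optimal policy and value minimise it (Theorem 1).
- We give a polynomial-time algorithm for autoregressive linear policies that attains the minimax rate up to a logarithm, from single trajectories with an unknown logging policy (Theorem 2 and Proposition 1). To our knowledge, no polynomial-time guarantee was known in this setting.
- For arbitrary policy classes, we reduce alignment to supervised fine-tuning on a filtered log (Proposition 2).
- We prove that no fixed number of responses per prompt can replace the value model in polynomial time, and we find the exact exponential rate at which extra responses help (Theorem 3).

## 2 Background

**Regularised alignment.** Prompts $x$ are drawn from $\rho$, and responses $y\in\mathcal A^H$ are sequences of $H$ tokens. Given a reference policy $\pi_{\rm ref}$ with full support and $\tau>0$, the objective is
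$$J(\pi)=\mathbb E_x\big[\mathbb E_{y\sim\pi}\,r(x,y)-\tau\,\mathrm{KL}(\pi\|\pi_{\rm ref})\big].$$
Its maximiser $\pi^*$ and the value $V^*(x)=\tau\log\mathbb E_{\pi_{\rm ref}}e^{r/\tau}$ satisfy $r=V^*+\tau\log(\pi^*/\pi_{\rm ref})$. Hence, for any policy,
$$\xi_\pi(x,y):=r(x,y)-\tau\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}=V^*(x)+\tau\log\frac{\pi^*(y|x)}{\pi(y|x)}.\tag{1}$$
We measure error by
$$\mathrm{Sub}(\pi)=J(\pi^*)-J(\pi)=\tau\,\mathbb E_x\mathrm{KL}(\pi\|\pi^*),\qquad \mathrm{TV}(\pi)=\mathbb E_x\mathrm{TV}\big(\pi(\cdot|x),\pi^*(\cdot|x)\big).$$
We write $u_+=\max(u,0)$ and $u_-=\max(-u,0)$.

**Single-trajectory data.** The log consists of $n$ independent triples with $x_i\sim\rho$, $y_i\sim\mu(\cdot|x_i)$ and $r_i=r(x_i,y_i)$. As in DRO, rewards are exact and $\mu$ is unknown. We place no model on $\mu$. We assume only single-policy coverage with a known coefficient:
$$\pi^*(y|x)\le C\mu(y|x)\quad\text{for all }x,y.\tag{C}$$

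**Autoregressive linear models.** For efficiently computable features with $\|\varphi\|_1,\|\psi\|_1\le1$, let
$$\pi_\theta(a|x,y_{<h})\propto\pi_{\rm ref}(a|x,y_{<h})\,e^{\langle\theta,\varphi(x,y_{<h},a)\rangle/\tau},\qquad V_v(x)=\langle v,\psi(x)\rangle .$$
This describes last-layer or linearised fine-tuning. There are $d$ parameters in total, each in $[-B,B]$. We distinguish two assumptions:

- **(P)** $\pi^*=\pi_{\theta^*}$ for some admissible $\theta^*$.
- **(V)** $V^*=V_{v^*}$ for some admissible $v^*$.

The function $\xi_\theta:=\xi_{\pi_\theta}$ is a sum of affine and log-sum-exp terms. It is therefore convex in $\theta$, and $\|\nabla\xi_\theta\|_1\le2H$. Under (P), $|\xi_\theta-V^*|\le4BH$.

**The squared loss has bad local minima.** DRO minimises $\frac12\mathbb E(\xi_\pi-V)^2$. Take one prompt, two binary tokens, a uniform reference and $\tau=1$. Token 0 always has logit 0. Token 1 has logit $\theta/2$ at the first step, $-\theta$ after a 0, and $0$ after a 1. Then
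$$\pi_\theta(10)=\pi_\theta(11)=\cosh(\theta/2)\,\pi_\theta(00).$$
Let $\theta^*=B$ and $\mu=\frac12\pi^*+\frac12\delta_{00}$, so that $C=2$. After minimising over $V\in\mathbb R$, the loss is $O(B^2e^{-3B/2})$ at $\theta=-B$ and $\Omega(B^2)$ on $[-B/2,0]$. For large $B$ there is thus a local minimum with $\theta<-B/2$. Its policy almost always outputs $01$ and has suboptimality $\Omega(B)$.

## 3 One-sided Direct Reward Optimisation (DRO⁺)

### 3.1 A convex objective

Suppose that $V+\tau\log(\pi/\pi_{\rm ref})\ge r$ for every response. Exponentiating and summing against $\pi_{\rm ref}$ gives $V\ge V^*$, with equality only if $\pi=\pi^*$. This suggests the loss
$$\mathcal L_\lambda(\pi,V)=\mathbb E_{x\sim\rho,\,y\sim\mu}\Big[V(x)+\lambda\Big(r(x,y)-V(x)-\tau\log\frac{\pi(y|x)}{\pi_{\rm ref}(y|x)}\Big)_+\Big].\tag{2}$$

**Theorem 1.** *Let $\lambda>0$.*

1. *$\mathcal L_\lambda$ is jointly convex in the token logits and $V$, and hence in $(\theta,v)$.*
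2. *$(\pi^*,V^*)$ minimises $\mathcal L_\lambda$ over all pairs if and only if $\pi^*(\cdot|x)\le\lambda\mu(\cdot|x)$ for almost every $x$.*
3. *Under (C), if $\lambda\ge2C$ then $\mathcal L_\lambda(\pi,V)-\mathcal L_\lambda(\pi^*,V^*)\ge\tau\,\mathrm{TV}(\pi)$ for all $\pi$ and $V$.*

*Proof.* The positive part of a convex function is convex, which gives the first claim.

Fix a prompt and put $\Delta=V-V^*$ and $e=\xi_\pi-V$. The excess loss at this prompt is $\mathcal E=\Delta+\lambda\mathbb E_\mu e_+$. By (1),
$$\Delta+\mathbb E_{\pi^*}e_+\ge\Delta+\mathbb E_{\pi^*}e=\tau\,\mathrm{KL}(\pi^*\|\pi)\ge0.\tag{3}$$
So $\mathcal E\ge0$ whenever $\lambda\mu\ge\pi^*$.

Conversely, suppose $\pi^*(y_0)>\lambda\mu(y_0)$. Multiply $\pi^*(y_0)$ by $\exp(-u)$, let $M_u$ be the new total mass, renormalise, and set $V=V^*+\tau\log M_u$. For $u\ge0$ we get $\mathcal E=\tau(\log M_u+\lambda\mu(y_0)u)$, whose right derivative at $0$ is negative.

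Finally, the left side of (3) is at least $\Delta_+$. If $\lambda\mu\ge2\pi^*$, then
$$\mathcal E\ge\Delta_++\mathbb E_{\pi^*}e_+\ge\tau\,\mathbb E_{\pi^*}\Big(\log\frac{\pi^*}{\pi}\Big)_+\ge\tau\,\mathbb E_{\pi^*}\Big(1-\frac{\pi}{\pi^*}\Big)_+=\tau\,\mathrm{TV}(\pi,\pi^*).\qquad\square$$

**Remarks.** The ratio $\pi^*/\mu$ acts as a Lagrange multiplier. It must be bounded, but it is never estimated. Under (C), (P) and (V), stochastic gradient descent on (2) already converges to $\pi^*$, with error $O(CBH\tau^{-1}\sqrt{d/n})$ in total variation. We now obtain the rate $1/n$ and remove the polynomial dependence on $B$, $H$ and $1/\tau$.

### 3.2 An optimal algorithm in polynomial time

The hinge term should be weighted at scale $\tau$. The linear term cannot be, since the uncertainty in $V(x)$ may be far larger than $\tau$. Theorem 1 allows any sufficiently large $\lambda$, so we choose $\lambda$ for each prompt according to the current uncertainty about its value.

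We use standard facts about log-concave laws (Lovász and Vempala, 2007). Their linear images are log-concave. A standardised log-concave variable has density at most 1 and satisfies $\Pr(|Z|>t)\le e^{1-t}$. Consequently there is a universal $c_0\ge1$ such that every real log-concave $Z$ with standard deviation $\varsigma$ satisfies
$$\varsigma\le c_0\,\mathbb E|Z|,\qquad\log\mathbb E\,e^{u(Z-\mathbb EZ)}\le c_0u^2\varsigma^2\quad\text{for }|u|\varsigma\le1/c_0.\tag{4}$$
Set $u_0=1/(8c_0^2)$ and $\eta=u_0/(4C)$. Write $z=(\theta,v)$ and $e_z=\xi_\theta-V_v$.

> **Algorithm 1 (DRO⁺).** Set $F_0=0$. For $i=1,\dots,n$:
>
> 1. Let $Q_i$ have density proportional to $\exp(-F_{i-1})$ on $[-B,B]^d$.
> 2. Find a number $\hat s_i$ between one and four times the standard deviation of $V_v(x_i)$ under $Q_i$. Set $s_i=\max(\tau,\hat s_i)$.
> 3. Set $F_i=F_{i-1}+f_i$, where
> $$f_i(z)=\frac12\Big(\frac{e_z(x_i,y_i)_+}{\tau}+\frac{\eta V_v(x_i)}{s_i}\Big).$$
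>
> Draw $i$ uniformly, draw $(\theta,v)\sim Q_i$, and output $\hat\pi=\pi_\theta$.

Each $f_i$ is a positive multiple of the loss (2) on one example, with $\lambda=s_i/(\eta\tau)$. Hence every $Q_i$ is log-concave.

When rewards lie in $[0,R]$, we define the *clipped* version of a policy $\pi$ as follows. Draw $y\sim\pi$ and keep it with probability $\min\{1,e^{R/\tau}\pi_{\rm ref}(y|x)/\pi(y|x)\}$. Otherwise draw from $\pi_{\rm ref}$.

**Theorem 2.** *Under (C), (P) and (V), there is a universal constant $c$ such that*
$$\mathbb E\,\mathrm{TV}(\hat\pi)\le c\,\frac{Cd}{n}\log\Big(2+\frac{nBH}{\tau}\Big).$$
*If rewards lie in $[0,R]$, the clipped output has expected suboptimality at most $2(R+\tau)$ times this bound. The algorithm can be implemented with $\mathrm{poly}(n,d,H,|\mathcal A|,\log(2+B/\tau))$ arithmetic operations and evaluations of $\varphi$, $\psi$ and $\pi_{\rm ref}$. It generates no responses during training.*

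The key step shows that each example shifts weight towards $z^*=(\theta^*,v^*)$ in proportion to the current error.

**Lemma 1.** *Fix a prompt $x$ and a log-concave law $Q$ on the parameters. Define $s$ and $f$ as in Algorithm 1. Then*
$$\mathbb E_{y\sim\mu(\cdot|x)}\Big[-\log\mathbb E_{z\sim Q}\exp\big(f(z^*)-f(z)\big)\Big]\ge\frac{\eta}{32c_0}\,\mathbb E_{z\sim Q}\mathrm{TV}\big(\pi_\theta(\cdot|x),\pi^*(\cdot|x)\big).$$

*Proof.* Put $\Delta=V_v(x)-V^*(x)$ and $Z=\Delta/s$, and let $T$ be the total variation distance on the right. Unmarked expectations are over $Q$. Since $e_{z^*}=0$, the Cauchy–Schwarz inequality bounds the left side below by
$$\tfrac12\,\mathbb E_{y\sim\mu}\big[-\log\mathbb E\exp(-(e_z)_+/\tau)\big]+\tfrac12\big[-\log\mathbb E\exp(-\eta Z)\big].\tag{5}$$

*The hinge term.* By (1),
$$O_z:=\mathbb E_{y\sim\pi^*}\exp(-(e_z)_+/\tau)=\sum_y\min\big\{\pi^*(y|x),\,e^{\Delta/\tau}\pi_\theta(y|x)\big\}.$$
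Let $g=-\log\mathbb E\,O_z\ge0$. The first bracket in (5) is non-negative for every $y$. By (C) and Jensen's inequality, its mean under $\mu$ is at least $g/C$.

The formula for $O_z$, together with $s\ge\tau$, gives
$$O_z\le e^{-\Delta_-/\tau}\le e^{-Z_-},\qquad O_z\le e^{\Delta_+/\tau}(1-T).\tag{6}$$

*The linear term.* The variable $Z$ is log-concave with standard deviation $\varsigma\le1$, so $\varsigma^2\le c_0\mathbb E|Z|$. Let $Z'$ be an independent copy. Jensen's inequality, symmetry and (4) give
$$\mathbb E\,e^{-u_0(Z_--\mathbb EZ_-)}\le\mathbb E\cosh\big(u_0(Z_--Z'_-)\big)\le\mathbb E\cosh\big(u_0(Z-Z')\big)\le\exp\big(2c_0^2u_0^2\,\mathbb E|Z|\big).$$
By (6), $g\ge-\log\mathbb E\,e^{-u_0Z_-}\ge u_0(\mathbb EZ_--\frac14\mathbb E|Z|)$. Therefore
$$\mathbb EZ=\mathbb E|Z|-2\,\mathbb EZ_-\ge\tfrac12\mathbb E|Z|-2g/u_0.$$
Using (4) again, with $c_0^2\eta\le1/4$,
$$-\log\mathbb E\,e^{-\eta Z}\ge\eta\,\mathbb EZ-c_0^2\eta^2\,\mathbb E|Z|\ge\frac\eta4\,\mathbb E|Z|-\frac g{2C}.$$
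So (5) is at least $\frac\eta8(g+\mathbb E|Z|)$.

*The error.* It remains to show that $\mathbb ET\le4c_0(g+\mathbb E|Z|)$. If $s>\tau$, then $\varsigma\ge1/4$, so $4c_0\mathbb E|Z|\ge1\ge\mathbb ET$. If $s=\tau$, then (6) gives $T\le1-O_ze^{-Z_+}\le(1-O_z)+Z_+$, and $1-\mathbb EO_z\le g$. $\square$

*Proof of Theorem 2.* Let $W_i$ be the average of $\exp(F_i(z^*)-F_i(z))$ over the box. Then $W_0=1$ and
$$W_i/W_{i-1}=\mathbb E_{Q_i}\exp\big(f_i(z^*)-f_i(z)\big).$$
The prompt $x_i$ is independent of $Q_i$, and $s_i$ is chosen without looking at $y_i$. Summing Lemma 1 over $i$ yields
$$\frac{\eta n}{32c_0}\,\mathbb E\,\mathrm{TV}(\hat\pi)\le\mathbb E[-\log W_n].$$

Each $f_i$ is $(2H/\tau)$-Lipschitz in the supremum norm. Shrink the box towards $z^*$ by the factor $\alpha=(1+4nBH/\tau)^{-1}$. On the smaller box $F_n(z)-F_n(z^*)\le1$, so $-\log W_n\le1+d\log(1/\alpha)$. This proves the first bound. The bound on suboptimality follows from Lemma 2 in Appendix A.

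For the running time we use the sampler of Lovász and Vempala (2006). Given a convex $L$-Lipschitz function $F$ on the box, it samples the density proportional to $e^{-F}$ within total variation $\delta$. It uses $\mathrm{poly}(d,\log(2+BL),\log(1/\delta))$ operations and evaluations of $F$.

Log-concave variables have bounded kurtosis. A median of empirical variances therefore implements step 2 from $O(\log(1/\delta))$ sufficiently accurate samples, with failure probability $\delta$. In a failed round, $s_i\ge\tau$ still ensures $\log(W_{i-1}/W_i)\ge-4BH/\tau$, and later rounds remain valid. Taking $\delta=1/(n(1+4BH/\tau))$ changes only the constant $c$. $\square$

No algorithm, efficient or not, improves on this by more than the logarithm.

**Proposition 1.** *Let $C\ge3$, $d\ge2$, $n\ge Cd$ and $\tau\le R\le B$. Every algorithm has expected suboptimality $\Omega(RCd/n)$ on some instance satisfying (C), (P) and (V) with rewards in $[0,R]$.*

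The proof is in Appendix A. Two extensions follow directly from the proof of Theorem 2.

- The logging policy may change adaptively between examples, provided that (C) holds in each round.
- If logged rewards have errors of mean absolute size at most $\zeta$, the bound on $\mathrm{TV}$ grows by $O(C\zeta/\tau)$. Indeed, $f_i(z)-f_i(z^*)$ changes by at most the reward error divided by $\tau$.

### 3.3 General policy classes

For an arbitrary class $\Pi$, the loss (2) reduces alignment to supervised fine-tuning. Suppose we have an online log-loss learner whose regret against $\Pi$ is at most $\mathrm{Reg}(n)$ on every sequence of at most $n$ examples. For finite $\Pi$, the Bayes mixture has $\mathrm{Reg}(n)=\log|\Pi|$.

> **Algorithm 2 (filtered fine-tuning).** For $i=1,\dots,n$, let $\pi_i$ be the learner's current policy and $V_i=V_{v_i}$.
>
> 1. If $\xi_{\pi_i}(x_i,y_i)>V_i(x_i)$, pass $(x_i,y_i)$ to the learner and set $w_i=2C$. Otherwise set $w_i=0$.
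> 2. Update $v_i$ by a projected gradient step with gradient $(1-w_i)\psi(x_i)$.
>
> Output $\hat\pi=\pi_i$ for a uniformly drawn $i$.

**Proposition 2.** *Assume only (C). With a suitable step size, for every $\pi^\circ\in\Pi$ and admissible $v^\circ$,*
$$\mathbb E\,\mathrm{TV}(\hat\pi)\le\frac{2C\,\mathrm{Reg}(n)}n+\frac{4CB}\tau\sqrt{\frac dn}+\frac{\mathcal L_{2C}(\pi^\circ,V_{v^\circ})-\mathcal L_{2C}(\pi^*,V^*)}\tau.$$

*Proof.* The loss on example $i$ is at least $V+w_i(\xi_\pi-V)$, with equality at $(\pi_i,V_i)$. The algorithm's loss therefore exceeds the comparator's by at most
$$(1-w_i)\big(V_i(x_i)-V_{v^\circ}(x_i)\big)+\tau w_i\log\frac{\pi^\circ(y_i|x_i)}{\pi_i(y_i|x_i)}.$$
The second terms sum to at most $2C\tau\,\mathrm{Reg}(n)$. Projected gradient descent has linear-loss regret at most $DG\sqrt n$, for diameter $D$ and gradient norms at most $G$ (Zinkevich, 2003). So the first terms sum to at most $4CB\sqrt{dn}$. Take expectations and apply Theorem 1. $\square$

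## 4 Necessity of the value function

We now drop (V). In exchange, each prompt comes with $k$ independent responses from $\mu$ and their exact rewards. Our lower bounds use Goldreich's (2000) generator, under the assumption made by Daniely and Vardi (2021).

**Assumption 1 (local pseudorandom generators).** For every $s>1$ there are a constant $t$ and a predicate $P:\{0,1\}^t\to\{0,1\}$ with the following property. Draw a uniform seed $\sigma\in\{0,1\}^\kappa$ and $\kappa^s$ independent uniform ordered $t$-tuples $E_i$ of distinct indices. No probabilistic polynomial-time algorithm distinguishes $(E_i,P(\sigma_{E_i}))_i$ from the same tuples with independent uniform labels with advantage greater than $1/3$.

An algorithm is *efficient* if it runs in time $d^{O(1)}$ and returns a policy that can be sampled in time $d^{O(1)}$. The policy need not belong to the linear class.

**Theorem 3.** *Fix a rational $C>1$ and assume (C) and (P). Put*
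$$\gamma=\frac{\sqrt C-1}{\sqrt C+1},\qquad\Gamma=BH\Big(1+\frac{4BH}\tau\Big).$$

*(a) With $k=2$ and unlimited computation, expected suboptimality $O(C\Gamma\sqrt{d/n})$ is attainable.*

*(b) For $k\ge4$, stochastic gradient descent on a convex policy-only objective attains expected suboptimality at most*
$$4\Gamma\big(12k^4\gamma^{k-3}+6^k\sqrt{d/n}\big).$$

*(c) Let $1\le k=O(\log d)$ be efficiently computable from $d$. Under Assumption 1, no efficient algorithm has worst-case expected suboptimality $o(\gamma^k)$ as $d\to\infty$. This holds already for $H=2$, $B=1$, $|\mathcal A|\le d$, $\tau\in[1/d,1]$ and rewards in $[-1,1]$.*

The proofs are in Appendices B and C. Three consequences are worth noting.

- Pairs remove the statistical need for a value model, but not the computational need. No efficient method drives the error to zero with any fixed $k$. Under (V), Theorem 2 does so with $k=1$.
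- The base $\gamma$ is exact. Suppose $H,B,|\mathcal A|,1/\tau\le d$, and the target error is $\varepsilon=d^{-b}$ for a fixed $b$. The least group size that admits an efficient algorithm is
$$k=\frac{\log(1/\varepsilon)+O(\log d)}{\log(1/\gamma)},$$
where the implied constant does not depend on $b$. For large fixed $C$, the leading term is about $\frac12\sqrt C\log(1/\varepsilon)$.
- The objective in (b) is a signed combination of order statistics. The same analysis for fine-tuning on the response with the largest residual gives only the base $1-1/C$.

The same construction shows that Theorem 2 cannot be extended to noisy thumbs-up feedback.

**Theorem 4.** *Suppose that $k=1$ and each logged reward is Bernoulli with mean $r(x,y)\in[0,1]$. Under Assumption 1, no efficient algorithm has worst-case expected suboptimality $o(1)$. This holds under (P), with $C=3$, the size restrictions of Theorem 3(c), and $V^*$ equal to a known constant.*

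## 5 Related work

**Statistical guarantees.** The DRO residual also underlies trajectory balance (Malkin et al., 2022). Fast rates for offline KL-regularised learning under single-policy coverage are given by Zhao et al. (2026), Ji et al. (2026) and Hao et al. (2026). Trajectory-level supervision is studied by Ren and Xie (2026) and Cao et al. (2026). Rates proved for noisy rewards are not directly comparable with ours. We know of no result in this line that gives a polynomial-time algorithm for our setting.

**Efficient algorithms.** Foster, Mhammedi and Rohatgi (2025) develop a computational theory of alignment for linear softmax policies, including a multi-turn setting. Their algorithms query the rewards of responses that they choose. Reward-weighted regression (Peters and Schaal, 2007) is offline and convex. With exponential weights it targets a policy proportional to $\mu e^{r/\tau}$, so it needs $\mu=\pi_{\rm ref}$ or importance weights.

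**Convex relaxations.** Minimising a value subject to optimality inequalities is the idea of approximate linear programming (de Farias and Van Roy, 2003). Desai, Farias and Moallemi (2012) penalise the violations, and Bahmani and Romberg (2019) relax systems of convex equations similarly. Self-imitation learning uses a one-sided soft residual (Oh et al., 2018). Minimising (2) over $V$ gives a conditional value at risk (Rockafellar and Uryasev, 2000). Our additions are exactness with only a prompt-level value and a sequence-level reward, and the scale-free bound of Lemma 1.

**Techniques.** Exponential weights over a convex set, the shrinking argument and implementation by sampling follow Kalai and Vempala (2002) and Hazan, Agarwal and Kale (2007). Our reductions follow the approach of Daniely and Vardi (2021), with a quadratic lifting as in Klivans and Sherstov (2006). The pairing of Chebyshev polynomials with moment matching comes from support-size estimation (Wu and Yang, 2019).

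## 6 Conclusion and limitations

Given a linear model of the value, offline alignment of autoregressive linear policies is a convex problem. It can be solved from single trajectories, in polynomial time and at the minimax rate up to a logarithm. Without such a model, the error of efficient algorithms is governed by the group size through the constant $\gamma$.

Theorem 2 requires realisability, nearly exact rewards and sequence-level coverage of $\pi^*$, and $C$ can be large for long responses. The lower bounds of Section 4 are conditional and worst-case, and Theorem 3 is sharp for fixed $C$. Log-concave sampling is impractical at the scale of current models. Algorithm 2 is simple to run, but we have not tested it.

# Appendices

## A Remaining proofs for Section 3

**Lemma 2.** *If $p$ and $q$ are positive distributions with $\log(p/q)\le L$, then*
$$\mathrm{KL}(p\|q)\le(1+L)\min\{\mathrm{TV}(p,q),\ \mathrm{KL}(q\|p)\}.$$
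*If rewards lie in $[0,R]$, the clipped version $\tilde\pi$ of $\pi$ satisfies $\mathrm{Sub}(\tilde\pi)\le2(R+\tau)\mathrm{TV}(\pi)$.*

*Proof.* First,
$$\mathrm{KL}(p\|q)\le\sum_{p>q}\Big[(p-q)\log\frac pq+q\log\frac pq\Big]\le(L+1)\mathrm{TV}(p,q).$$
Next put $u=\log(p/q)$. The two divergences are the means under $q$ of $ue^u-e^u+1$ and $e^u-1-u$. Both functions vanish with their first derivatives at 0, and the ratio of their second derivatives is $1+u\le1+L$. This gives the second inequality.

For clipping, note that $e^{-R/\tau}\le\pi^*/\pi_{\rm ref}\le e^{R/\tau}$. Hence $\tilde\pi\ge\min(\pi,\pi^*)$, which gives $\mathrm{TV}(\tilde\pi)\le\mathrm{TV}(\pi)$. Also $\tilde\pi\le(1+e^{R/\tau})\pi_{\rm ref}\le2e^{2R/\tau}\pi^*$. Apply the first inequality with $L=2R/\tau+\log2$. $\square$

*Proof of Proposition 1.* Take $H=1$, tokens $\{-1,0,1\}$, a uniform reference and $\mu(\pm1)=1/C$. Every token has logging probability at least $1/C$, so (C) holds.

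Each prompt $i=1,\dots,d-1$ has probability $C/(4n)$ and reward $r(i,a)=R(1+\sigma_ia)/2$, where the signs $\sigma_i$ are independent and uniform. Its feature $\varphi(i,a)$ is $a$ times the $i$th basis vector. All these prompts have value
$$V^*=\frac R2+\tau\log\frac{1+2\cosh(R/2\tau)}3\ge\frac R2+c'R,$$
with $c'>0$ universal because $\tau\le R$. One further prompt takes the remaining mass, with zero policy features and constant reward $V^*$. So (P) holds, and (V) holds with $\psi\equiv1$.

With probability at least $1/2$, prompt $i$ is never logged with a non-zero token. The sign $\sigma_i$ is then uniform given the data, so any output has expected regularised value at most $R/2$ at $i$. Summing over $i$ gives the lower bound $c'RC(d-1)/(8n)$. $\square$

## B Policy-only variants

*Proof of Theorem 3(a).* On a pair $(y,y')$, use the loss
$$\xi_\theta(x,y')+2C\big(\xi_\theta(x,y)-\xi_\theta(x,y')\big)_+.$$
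Conditionally on $x$ and $y'$, this is (2) with $V(x)=\xi_\theta(x,y')$. Its expected excess over $\theta^*$ is therefore at least $\tau\,\mathrm{TV}(\pi_\theta)$.

The loss is $10CH$-Lipschitz in the supremum norm. By Dudley's entropy bound on the box, an empirical minimiser has expected excess $O(CBH\sqrt{d/n})$. Apply Lemma 2 with $L=4BH/\tau$. $\square$

*Proof of Theorem 3(b).* Let $T_m$ be the Chebyshev polynomial of degree $m$, and let $\ell(p)=(C+1-2Cp)/(C-1)$. The map $\ell$ sends $[1/C,1]$ onto $[-1,1]$, and
$$T_m(\ell(0))=\tfrac12(\gamma^{-m}+\gamma^m).\tag{7}$$

*The polynomial.* Take $m=\lfloor k/2\rfloor-1$ and define
$$G(p)=1-\frac{\int_p^1(u-p)\,T_m(\ell(u))^2\,du}{\int_0^1u\,T_m(\ell(u))^2\,du}=\sum_{i=1}^kg_ip^i.$$
On $[0,1]$ it is increasing and concave, with $G(0)=0$ and $G(1)=1$.

The maximum of $|T_m\circ\ell|$ on $[0,1]$ is $M=T_m(\ell(0))$. Markov's inequality for derivatives gives $T_m(\ell(u))\ge M(1-2m^2u)$. The denominator is therefore at least $M^2/(48m^4)$. At $p=1/C$ the numerator is at most $1/2$, so
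$$\delta:=1-G(1/C)\le96m^4\gamma^{2m}\le6k^4\gamma^{k-3}.$$
The Markov brothers' inequality gives $|G^{(i)}(0)|\le2^iT_k^{(i)}(1)$, and hence $\sum_i|g_i|\le T_k(3)\le6^k$.

*The objective.* We minimise
$$\mathcal S(\theta)=\mathbb E\sum_{i=1}^kg_i\min_{j\le i}\xi_\theta(x,y_j).$$
Fix $x$ and $\theta$. List all responses as $y^{(1)},y^{(2)},\dots$ in decreasing order of $\xi_\theta$, breaking ties by a fixed rule. Let $p_l$ be the $\mu$-mass of the first $l$.

The last-ranked of $i$ draws is $y^{(l)}$ with probability $p_l^i-p_{l-1}^i$. The objective at $x$ is therefore $\sum_lw_l\,\xi_\theta(x,y^{(l)})$, where $w_l=G(p_l)-G(p_{l-1})\ge0$. This is the Lovász extension of the monotone submodular function $A\mapsto G(\mu(A|x))$. It is convex and non-decreasing in the vector $\xi_\theta$ (Lovász, 1983), so $\mathcal S$ is convex.

Differentiating each minimum at its last-ranked response gives a stochastic gradient of norm at most $2H6^k$. Its conditional mean is $\bar g=\sum_lw_l\nabla\xi_\theta(x,y^{(l)})$.

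*The guarantee.* Concavity of $G$ and (C) give
$$G(p_l)\ge(1-\delta)\min(1,Cp_l)\ge(1-\delta)\,\pi^*(\{y^{(1)},\dots,y^{(l)}\}\,|\,x).$$
Thus $w$ stochastically dominates the mixture of $(1-\delta)\pi^*$ with mass $\delta$ on the last response. Using convexity of $\xi_\theta$, equation (1) and $|\xi_\theta-V^*|\le4BH$,
$$\langle\bar g,\theta-\theta^*\rangle\ge\sum_lw_l\big(\xi_\theta(x,y^{(l)})-V^*(x)\big)\ge\tau\,\mathrm{KL}(\pi^*\|\pi_\theta)-8BH\delta.$$
By the regret bound for projected gradient descent, a uniformly chosen iterate satisfies
$$\tau\,\mathbb E\,\mathrm{KL}(\pi^*\|\pi_\theta)\le4BH\big(2\delta+6^k\sqrt{d/n}\big).$$
Lemma 2 with $L=4BH/\tau$ completes the proof. $\square$

## C Computational lower bounds

Suppose that an efficient algorithm contradicts Theorem 3(c) or Theorem 4. Set $d=2\kappa^2$, and let $n=\kappa^{O(1)}$ bound the number of prompts it reads. Take $t$ and $P$ from Assumption 1, with at least $\kappa(n+\kappa)$ outputs. The predicate is not constant, and after complementing it we may assume $P(0^t)=0$. Put $m=2t$. All asymptotics are as $\kappa\to\infty$ with $t$ fixed.

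### C.1 A set that is hard to learn

Let $U$ be uniform on ordered $m$-tuples $S$ of distinct indices, and let $j(S)=\sum_{i\in S}\sigma_i$. Define a second law $N$ as follows. Draw a uniform $t$-tuple conditioned on $P=1$, place it at $t$ uniformly chosen ordered positions, and fill the other positions with distinct random indices.

Let $f(j)$ be the probability that a random ordered selection of $t$ coordinates from an $m$-bit string of weight $j$ satisfies $P$. Then
$$N(S)=U(S)\,f(j(S))/\mathbb E_Uf.$$
A satisfying input of weight $w$ can be selected exactly when $w\le j\le t+w$. All these intervals contain $t$. So the support of $f$ is an integer interval $I=[j_0,j_1]\subseteq[1,m]$, on which $f\ge m^{-t}$.

Call $S$ *ordinary* if $j(S)\in I$, and *special* otherwise. Call a seed *balanced* if its weight lies in $[\kappa/3,2\kappa/3]$. For balanced seeds and large $\kappa$,
$$m^{-t}\le N/U\le4^t\ \text{ on ordinary tuples},\qquad N(\text{special})=0,\qquad U(\text{special})\ge4^{-m}.\tag{8}$$

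**Lemma 3.** *No polynomial-time procedure, given $n$ samples from each of $U$ and $N$, returns for every balanced seed an efficient randomised classifier of special tuples with expected error $o(1)$ under $U$.*

*Proof.* Given a challenge from Assumption 1, extend the tuples labelled 1 to $m$-tuples as in the definition of $N$. With probability $1-o(1)$ there are at least $n+\kappa$ of them. Run the procedure on $n$ of them and on $n$ fresh samples from $U$.

Now compare how often the classifier answers "special" on $\kappa$ fresh samples from $U$ and on $\kappa$ held-out extended tuples. Accept if the first frequency exceeds the second by $4^{-m}/2$.

With uniform labels, both samples have law $U$, so we accept with probability $o(1)$. With pseudorandom labels, the extended tuples have law $N$, and the seed is balanced with probability $1-o(1)$. By (8) and Markov's inequality, we then accept with probability $1-o(1)$. This contradicts Assumption 1. $\square$

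### C.2 A two-token policy

Take $\mathcal A=\{0,\dots,m\}$, $H=2$ and a uniform reference. Write $y_{\rm o}=(1,0)$, $y_{\rm s}=(0,0)$ and $\nu=2me^{-\kappa}$.

**Lemma 4.** *There are a constant $D\ge4m^2$ and efficiently computable features, independent of the seed, such that the following holds for $\tau=1/(D\kappa)$, $B=1$ and large $\kappa$. For every seed and every $K:I\to[2m^2,4m^2]$, some policy $\pi^*$ in the linear class satisfies:*

1. *$\pi^*(y_{\rm o}|S)\ge1-\nu$ for ordinary $S$, and $\pi^*(y_{\rm s}|S)\ge1-\nu$ for special $S$;*
2. *$\log\big(\pi^*(y_{\rm o}|S)/\pi^*(y_{\rm s}|S)\big)=\kappa K(j(S))$ for ordinary $S$;*
3. *$\tau\log\pi^*(y|S)\ge-1$ for all $S$ and $y$.*

*Proof.* Let $q(j)=4(j-j_0+\frac12)(j_1+\frac12-j)$. It lies in $[1,m^2]$ on $I$ and is at most $-3$ at other integers. With $j=j(S)$, assign logits as follows.

- Token 0 always has logit 0.
- At the first step, token 1 has logit $\kappa q(j)$.
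- After token 0, each token $h\in I$ has logit $c_h-5m^2\kappa(j-h)^2$.
- Every other logit is $-\kappa$.

Property 2 is then the following linear system in the unknowns $e^{c_h}$:
$$\sum_{h\in I}e^{c_h}e^{-5m^2\kappa(j-h)^2}=(1+me^{-\kappa})\,e^{\kappa(K(j)-q(j))}-1-(m-|I|)e^{-\kappa},\qquad j\in I.$$
The right sides lie in $[2,e^{4m^2\kappa}]$. The matrix differs from the identity by at most $me^{-5m^2\kappa}$ in row-sum norm. The solution is thus within 1 of the right side in every coordinate, which gives real numbers $c_h\in[0,4m^2\kappa+1]$.

On special tuples, every non-zero token now has logit at most $-\kappa$. On ordinary tuples, token 1 has logit at least $\kappa$ at the first step, and all non-zero tokens after it have logit $-\kappa$. This proves property 1.

Since $j=\sum_{i\in S}\sigma_i^2$ and $j^2=\sum_{i,i'\in S}\sigma_i\sigma_{i'}$, each logit equals $\kappa\langle\theta^*,\varphi'\rangle$ with
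$$\theta^*=\big(1,\ (\sigma_i\sigma_{i'})_{i,i'},\ (c_h/(5m^2\kappa))_{h\in I}\big).$$
This vector has fewer than $d$ coordinates, all in $[0,1]$. The features $\varphi'$ depend on neither $\sigma$ nor $K$, and $\|\varphi'\|_1$ is bounded in terms of $m$. Choose $D$ so that $\varphi=\varphi'/D$ has norm at most $1/8$. Then $\tau\log\pi^*\ge-\frac12-2\tau\log(m+1)\ge-1$. $\square$

**From a policy to a classifier.** Given a policy $\hat\pi$, sample a response and answer "special" if it is $y_{\rm s}$. An event $A$ with $\pi^*(A)\le\nu$ satisfies $\hat\pi(A)\log(1/\nu)\le\mathrm{KL}(\hat\pi\|\pi^*)+\log2$. So if $\rho\ge\beta U$, the classifier's error under $U$ is at most
$$\frac{\mathrm{Sub}(\hat\pi)/(\tau\beta)+\log2}{\kappa-\log2m}=O\big(\mathrm{Sub}(\hat\pi)/\beta\big)+o(1).\tag{9}$$
To contradict Lemma 3, it is therefore enough to construct instances on which the algorithm has expected suboptimality $o(\beta)$, and whose logs can be simulated from $U$ and $N$ within total variation $o(1)$.

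### C.3 Proof of Theorem 3(c)

*Matching moments.* Let $p_0<\dots<p_k$ be the points of $[1/C,1]$ at which $T_k(\ell(p_i))=(-1)^i$. Lagrange interpolation gives coefficients $\alpha_i$, of sign $(-1)^i$, such that
$$F(0)=\sum_i\alpha_iF(p_i)\quad\text{for every polynomial $F$ of degree at most }k.\tag{10}$$
Taking $F=1$ gives $\sum_i\alpha_i=1$. Taking $F=T_k\circ\ell$ and using (7) gives $\Lambda:=\sum_i|\alpha_i|\le\gamma^{-k}$.

Set $\beta=m^{-t}/(2\Lambda)$ and $\rho=\beta U+(1-\beta)N$. Define a joint law of $(S,p)$ with marginal $\rho$. For special $S$, put $p=0$. For ordinary $S$, give $(S,p_i)$ the mass
$$(1-\beta)N(S)\frac{|\alpha_i|}\Lambda+\beta U(S)\alpha_i.\tag{11}$$
These masses are non-negative by (8), and they sum to $\rho(S)$.

*The instance.* A prompt consists of $S\sim\rho$ and an independent uniform $\kappa$-bit tag. The features ignore the tag, and the classifier in (9) attaches a fresh one. For each possible prompt, draw $p(x)$ once and independently from the conditional law of $p$ given $S$.

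Take $\pi^*$ from Lemma 4 with $K\equiv2m^2$, and define
$$r(x,y)=\tau\log\frac{\pi^*(y|S)}{\pi^*(y_{\rm s}|S)},\qquad\mu(\cdot|x)=\begin{cases}\pi^*(\cdot|S)&S\text{ special},\\ p(x)\,\pi^*(\cdot|S)+(1-p(x))\,\delta_{y_{\rm s}}&S\text{ ordinary}.\end{cases}$$
For every realisation of $p(\cdot)$, the policy $\pi^*$ is optimal, rewards lie in $[-1,1]$, and (C) and (P) hold. Averaged over $p(\cdot)$, the algorithm's expected suboptimality is therefore $o(\gamma^k)=o(\beta)$.

*The simulation.* Up to total variation $n^22^{-\kappa}+nk\nu=o(1)$, the log consists of independent groups of the following form. Draw $(S,p)$ from the joint law and attach a uniform tag. Let each of the $k$ responses be $y_{\rm o}$ with probability $p$, and $y_{\rm s}$ otherwise. The reward of $y_{\rm s}$ is 0. The response $y_{\rm o}$ occurs only on ordinary tuples, where its reward is exactly the known constant $2m^2/D$.

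The probability of any pattern of $k$ responses is a polynomial of degree $k$ in $p$. By (10), we may replace the signed terms $\beta U(S)\alpha_i$ in (11) by a mass $\beta U(S)$ at $p=0$, without changing the law of a group.

After this replacement, $(S,p)$ can be generated without the seed. With probability $\beta$, take $S\sim U$ and $p=0$. Otherwise take $S\sim N$, and take $p=p_i$ with probability $|\alpha_i|/\Lambda$. All these probabilities can be computed to precision $2^{-\kappa}$ in polynomial time. Now (9) contradicts Lemma 3. $\square$

### C.4 Proof of Theorem 4

Let $\beta=m^{-t}/4$ and $\omega=4m^2/D\le1$. Simulate each logged triple as follows.

- With probability $\beta$, output $(S\sim U,\ y_{\rm s},\ 1)$.
- With probability $\frac12-\beta$, output $(S\sim N,\ y_{\rm s},\ \mathrm{Bernoulli}(1-\omega))$.
- With probability $\frac12$, output $(S\sim N,\ y_{\rm o},\ 1)$.

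The prompt law is $\rho=\beta U+(1-\beta)N$. On an ordinary tuple, (8) gives $\beta U\le N/4$. The response $y_{\rm o}$ therefore has conditional probability $p(S)=N(S)/(2\rho(S))\ge1/3$. The response $y_{\rm s}$ has mean reward $1-\omega\chi(j(S))$, where
$$\chi(j(S))=\frac{(\frac12-\beta)N(S)}{\beta U(S)+(\frac12-\beta)N(S)}\in[\tfrac12,1].$$

Take $\pi^*$ from Lemma 4 with $K=4m^2\chi$, and put $r=1+\tau\log\pi^*\in[0,1]$. Then $\pi^*$ is optimal, and $V^*=1-2\tau\log(m+1)$ is a known constant. Define $\mu$ from $p(S)$ as in Appendix C.3, so that (C) holds with $C=3$.

By properties 1 and 2 of Lemma 4, the response probabilities and mean rewards of this instance match the simulated ones within $O(\nu)$. The two logs are thus within total variation $O(n\nu)=o(1)$. Since $\beta$ is constant, expected suboptimality $o(1)$ together with (9) contradicts Lemma 3. $\square$
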